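# A SHORT PROOF OF THE STRONG CONSISTENCY OF LOCAL LIKELIHOOD ESTIMATES OF CHANGE POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krishnaiah, Miao and Zhao gave five strong consistency theorems for local likelihood estimates of the number and locations of change points. The observations are independent and normal, and the dimension, change points and parameters are fixed. We derive all five theorems from one elementary bound on sample moments and one multiplication of determinants. The proof also allows any threshold of larger order than $\log N$ and smaller order than the window length, whereas three of the original theorems require a threshold of at least $\log^2N$.

## §1. Introduction

A simple way to look for changes in a sequence of $N$ observations is to move a window of length $2m$ along it and compare the two halves. Yin (1988) used the difference of their means. Krishnaiah, Miao and Zhao (1990), cited below as KMZ, used a normal log likelihood ratio with a threshold $C_N$. They stated strong consistency theorems for five kinds of change, which we recall in Section 2.

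Later work on moving windows includes Niu and Zhang (2012) and Eichinger and Kirch (2018) for a univariate mean, Yau and Zhao (2016) for time series, and Kirch and Reckrühm (2022) for general parameters. These papers treat other estimates and prove convergence in probability. The general theory of the last one rests on a strong invariance principle and needs $m$ to grow at least like a power of $N$. We know of no proof of the five theorems of KMZ besides the original one.

That proof uses two large deviation lemmas, a normal tail bound, von Neumann's trace inequality, an expansion in sample eigenvalues and, in one case, a cubic equation. Three cases are argued in turn and two are left to the reader.

In this paper all five cases are proved in full, with a single probability estimate: sample moments of homogeneous blocks of length $m$ are uniformly within $O(\delta)$ of their expectations, where $\delta^2=(\log N)/m$. The main point is to show that the statistic of a homogeneous window is then $O(m\delta^2)$, and not merely $O(m\delta)$. This becomes immediate if the determinants of the two halves are multiplied before any logarithm is taken, because the first order terms cancel; see (4.5). The same step lowers the threshold $\log^2N$ of KMZ, and it bypasses an identity in their proof that fails in dimension greater than one (Remark 4.1).

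The procedures, the division into homogeneous windows and windows centred at a change, and the final grouping argument come from KMZ. Arguing deterministically on one good event is standard in this subject; see, for example, Wang, Yu and Rinaldo (2020) and Wu (2026). Our lemma is proved by Bernstein's classical exponential moment method. What we add is the common form of the statistics and the short deduction that it permits.

Section 2 fixes the model and the notation. Section 3 treats Case 1, and Section 4 treats the other four cases together.

## §2. The Five Problems

Let $0=t_0<t_1<\cdots<t_q<t_{q+1}=1$, where $q\ge0$. Let $X(t)$, $0<t\le1$, be independent random vectors in $\mathbb R^p$ with

$$X(t)\sim N(\mu_j,\Lambda_j),\quad \Lambda_j>0,\qquad t_{j-1}<t\le t_j. \tag{2.1}$$

Here $q$ and the $t_j,\mu_j,\Lambda_j$ are fixed and unknown. In each of the following cases the condition is imposed for all $j=1,\dots,q$.

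*Case 1.* $\mu_j\ne\mu_{j+1}$, and all covariance matrices equal one matrix $\Lambda$.

*Case 2.* $\mu_j\ne\mu_{j+1}$, with no restriction on the covariance matrices.

*Case 3.* $\Lambda_j\ne\Lambda_{j+1}$, and all means are equal.

*Case 4.* $p=1$, $\mu_j>\mu_{j+1}$, and all variances are equal.

*Case 5.* $p=1$ and $\mu_j>\mu_{j+1}$, with no restriction on the variances.

The task is to estimate $(q,t_1,\dots,t_q)$ from $X_i=X(i/N)$, $1\le i\le N$. Choose an integer $m=m_N$ and a number $C_N$ with

$$N\gg m\gg C_N\gg\log N, \tag{2.2}$$

where $a_N\gg b_N$ means $a_N/b_N\to\infty$.

Put $k_j=\lfloor Nt_j\rfloor$. The $j$th *segment* consists of the indices $k_{j-1}<i\le k_j$, for which $X_i\sim N(\mu_j,\Lambda_j)$. We always take $N$ so large that $m>p$ and every segment has at least $5m$ indices.

For $m\le k\le N-m$, the *window* at $k$ has the halves $X_{k-m+1},\dots,X_k$ and $X_{k+1},\dots,X_{k+m}$. Let $\bar X_1,\bar X_2$ be their sample means and $S_1,S_2$ their sample covariance matrices with divisor $m$. These matrices are almost surely positive definite. Suppressing $k$ and $N$, write

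$$h=\tfrac12(\bar X_1-\bar X_2),\qquad A=\tfrac12(S_1+S_2),\qquad B=A+hh'. \tag{2.3}$$

The mean of the whole window is $\bar X_1-h=\bar X_2+h$. Hence the second moment matrix of the $\nu$th half about this mean is $S_\nu+hh'$, and $B$ is the sample covariance matrix of the whole window.

Call $k$ *quiet* if $|k-k_j|\ge m$ for $j=1,\dots,q$. The window at a quiet $k$ lies in one segment. The halves of the window at $k_j$ lie in segments $j$ and $j+1$. No other windows will need to be examined.

We write $|M|$ for the determinant of a matrix $M$. For vectors and matrices, $O(\cdot)$ refers to the Euclidean norm. All implied constants depend only on the model (2.1), so the bounds are uniform in $k$.

## §3. The Case 1

The statistic, denoted by $-G_N(k)$ in KMZ, is

$$T(k)=m\log\frac{|B|}{|A|}=m\log(1+h'A^{-1}h). \tag{3.1}$$

The second equality is the determinant formula for a rank one update. It is the familiar link between the likelihood ratio and Hotelling's statistic.

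Let $D=\{k:T(k)>C_N\}$. Remove from $D$ its least element together with all elements at distance less than $3m$ from it, and call these the first *group*. Repeat until nothing remains. Let $\hat q$ be the number of groups, let $D_1,\dots,D_{\hat q}$ be the groups in order, and put

$$\hat t_j=\frac{\min D_j+\max D_j}{2N}. \tag{3.2}$$

The following is Theorem 3.1 of KMZ, with the error bound made explicit.

**Theorem 3.1.** *Assume (2.1), (2.2) and Case 1. With probability one, for all large $N$,*

$$\hat q=q\qquad\text{and}\qquad|\hat t_j-t_j|\le m/N,\quad j=1,\dots,q. \tag{3.3}$$

*In particular, $(\hat q,\hat t_1,\dots,\hat t_{\hat q})$ is strongly consistent.*

The only probability estimate of the paper is the next lemma, which applies in all five cases. Put $\delta=\sqrt{(\log N)/m}$, so that $\delta\to0$.

**Lemma 3.1.** *Assume (2.1) and (2.2). With probability one, for all large $N$ and all $j$, every block of $m$ consecutive observations in the $j$th segment has sample mean $\mu_j+O(\delta)$ and sample covariance matrix $\Lambda_j+O(\delta)$.*

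*Proof.* Let $f(x)$ be a coordinate of $x$ or a product of two coordinates, and put $\xi_i=f(X_i)-Ef(X_i)$. We have $E\exp(c\|X_i\|^2)<\infty$ for small $c>0$, and only finitely many laws occur. By dominated convergence there is therefore a constant $a>0$ with $Ee^{a|\xi_i|}\le2$ for all $f$, $i$ and $N$.

The exponential series gives $e^{ux}\le1+ux+u^2e^{|x|}$ for $|u|\le1$. Thus, once $\delta\le1$,

$$Ee^{\pm\delta a\xi_i}\le1+2\delta^2\le e^{2\delta^2}.$$

For a sum over a block, independence and Markov's inequality yield

$$P\Big\{a\Big|\sum\xi_i\Big|\ge5m\delta\Big\}\le2e^{-5m\delta^2}e^{2m\delta^2}=2N^{-3}.$$

There are at most $N$ blocks and finitely many $f$, and $\sum N^{-2}<\infty$. We apply the Borel–Cantelli lemma, which needs no independence between different $N$. Almost surely, for all large $N$, the first and second sample moments of every block are within $5\delta/a$ of their expectations. The sample covariance matrix is $m^{-1}\sum X_iX_i'-\bar X\bar X'$, so the lemma follows. ∎

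*Proof of Theorem 3.1.* Fix an outcome for which the conclusion of Lemma 3.1 holds. We claim that

$$T(k)=O(\log N)\quad\text{for quiet }k, \tag{3.4}$$

$$\lim_{N\to\infty}T(k_j)/m>0\quad\text{for }j=1,\dots,q. \tag{3.5}$$

For quiet $k$ we have $A=\Lambda+O(\delta)$ and $h=O(\delta)$, so (3.1) gives $T(k)=O(m\delta^2)=O(\log N)$. At $k=k_j$ we have $A\to\Lambda$ and $h\to\frac12(\mu_j-\mu_{j+1})\ne0$, so (3.1) gives (3.5).

It remains to deduce (3.3) from these two facts. Since $m\gg C_N\gg\log N$, for large $N$ they imply

$$\{k_1,\dots,k_q\}\subset D\subset\bigcup_{j=1}^q(k_j-m,\;k_j+m).$$

Two points in the same interval differ by less than $2m$. Two points in different intervals differ by more than $3m$, because $k_{j+1}-k_j\ge5m$. So the groups are exactly the $q$ nonempty sets $D\cap(k_j-m,k_j+m)$. Finally,

$$k_j-m<\min D_j\le k_j\le\max D_j<k_j+m$$

gives $|N\hat t_j-k_j|\le(m-1)/2$. Together with $|k_j-Nt_j|<1$, this proves (3.3). ∎

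## §4. The Cases 2, 3, 4 and 5

In the notation (2.3), each of the remaining statistics $-G_N(k)$ of KMZ has the form

$$T(k)=m\log|B|-\frac m2\log|U_1|-\frac m2\log|U_2|, \tag{4.1}$$

with the following matrices $U_\nu$, $\nu=1,2$.

| Case | $U_\nu$ | Definition in KMZ |
|---|---|---|
| 2 | $S_\nu$ | (4.2) |
| 3 | $S_\nu+hh'$ | (5.1) |
| 4 | $A$ if $h>0$; $B$ if $h\le0$ | (6.3) |
| 5 | $S_\nu$ if $h>0$; $\hat\lambda_\nu$ if $h\le0$ | (6.6) |

In Case 5, $(\hat\lambda_1,\hat\lambda_2)$ is any real solution of the likelihood equations (6.8) of KMZ. After multiplication by $\hat\lambda_\nu^2$ these read

$$\hat\lambda_\nu=S_\nu+4h^2\Big(\frac{\hat\lambda_\nu}{\hat\lambda_1+\hat\lambda_2}\Big)^2,\qquad\nu=1,2. \tag{4.2}$$

(To see that a solution exists, put $\hat\lambda_1=S_1+4h^2w^2$ and $\hat\lambda_2=S_2+4h^2(1-w)^2$, and take a fixed point of the continuous map $w\mapsto\hat\lambda_1/(\hat\lambda_1+\hat\lambda_2)$ of $[0,1]$.) Every real solution has $\hat\lambda_\nu\ge S_\nu>0$. The fraction in (4.2) thus lies in $(0,1)$, and

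$$0\le\hat\lambda_\nu-S_\nu\le4h^2. \tag{4.3}$$

Define $\hat q$ and $\hat t_j$ from the statistic (4.1) as in Section 3.

**Theorem 4.1.** *Assume (2.1), (2.2) and one of Cases 2–5, and use the statistic of that case. With probability one, (3.3) holds for all large $N$. In particular, $(\hat q,\hat t_1,\dots,\hat t_{\hat q})$ is strongly consistent.*

This contains Theorems 4.1, 5.1, 6.1 and 6.2 of KMZ. In Cases 2, 3 and 5 they assume $N\gg m\gg C_N\ge\log^2N$, which is more restrictive than (2.2).

*Proof.* Fix an outcome for which the conclusion of Lemma 3.1 holds. As shown in Section 3, it suffices to verify (3.4) and (3.5).

Let $k$ be quiet, with its window in segment $j$. Then $h=O(\delta)$ and $S_\nu=\Lambda_j+O(\delta)$. By the table, (2.3) and (4.3), the pair $(U_1,U_2)$ differs by $O(\|h\|^2)$ from either $(S_1,S_2)$ or $(A,A)$. Each of these two pairs has sum $2A=2B-2hh'$. Therefore

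$$U_\nu-B=O(\delta),\qquad U_1+U_2-2B=O(\delta^2). \tag{4.4}$$

Put $E_\nu=B^{-1}(U_\nu-B)$. Since $B=\Lambda_j+O(\delta)$, the matrix $B^{-1}$ is bounded. By (4.4), both $E_1+E_2$ and $E_1E_2$ are $O(\delta^2)$. A determinant is a polynomial in the entries, so

$$e^{-2T(k)/m}=|I+E_1|\,|I+E_2|=|I+(E_1+E_2)+E_1E_2|=1+O(\delta^2). \tag{4.5}$$

Hence $T(k)=O(m\delta^2)=O(\log N)$, which is (3.4).

Now let $k=k_j$. Then $S_1\to\Lambda_j$, $S_2\to\Lambda_{j+1}$ and $h\to\eta=\frac12(\mu_j-\mu_{j+1})$. In Cases 4 and 5 we have $\eta>0$, so $h>0$ for large $N$. In every case, therefore, $U_1,U_2,B$ have positive definite limits $U_1^*,U_2^*,B^*$, and

$$\begin{aligned}
&U_1^*+U_2^*=2B^*-2\eta\eta',\quad\eta\ne0,&&\text{in Cases 2, 4 and 5},\\
&U_1^*+U_2^*=2B^*,\quad U_1^*-U_2^*=\Lambda_j-\Lambda_{j+1}\ne0,&&\text{in Case 3}.
\end{aligned}$$

Either way, $U_1^*+U_2^*\le2B^*$, and $U_1^*,U_2^*$ are not both equal to $B^*$. So the two positive definite matrices $(B^*)^{-1/2}U_\nu^*(B^*)^{-1/2}$ have total trace at most $2p$, and their $2p$ eigenvalues are not all equal to $1$. By the inequality of arithmetic and geometric means, the product of these eigenvalues is less than $1$. This product is

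$$\frac{|U_1^*|\,|U_2^*|}{|B^*|^2}=\lim_{N\to\infty}e^{-2T(k_j)/m},$$

and (3.5) follows. ∎

The last step is a form of the classical strict concavity of $\log|\cdot|$, which KMZ invoke through Jensen's inequality. In Case 3, $T(k)/m$ is the S-divergence between $U_1$ and $U_2$, studied by Sra (2016).

**Remark 4.1.** Formula (4.21) of KMZ evaluates the determinant of the average of two positive definite matrices by averaging their ordered eigenvalues. This is not valid in general for $p\ge2$. For $\operatorname{diag}(2,1)$ and $\operatorname{diag}(1,2)$ it gives $2$, while the determinant is $9/4$. Formula (4.5) above supplies the required bound for every $p$, so their theorems are correct as stated.

**Remark 4.2.** Normality entered only through an exponential moment and the nonsingularity of $S_1,S_2$. Both theorems remain true for independent observations whose law on the $j$th segment is fixed, has mean $\mu_j$ and covariance matrix $\Lambda_j>0$, and satisfies $E\exp(c\|X\|^2)<\infty$ for some $c>0$. One may give $T(k)$ any value when $S_1$ or $S_2$ is singular. By Lemma 3.1, almost surely for large $N$ this happens neither at a quiet $k$ nor at any $k_j$.

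## References

[1] Eichinger, B. & Kirch, C., A MOSUM procedure for the estimation of multiple random change points, *Bernoulli*, **24** (2018), 526–564.

[2] Kirch, C. & Reckrühm, K., Data segmentation for time series based on a general moving sum approach, arXiv:2207.07396 (2022).

[3] Krishnaiah, P. R., Miao, B. Q. & Zhao, L. C., Local likelihood method in the problems related to change points, *Chin. Ann. of Math.*, **11B** (1990), 363–375.

[4] Niu, Y. S. & Zhang, H., The screening and ranking algorithm to detect DNA copy number variations, *Ann. Appl. Statist.*, **6** (2012), 1306–1326.

[5] Sra, S., Positive definite matrices and the S-divergence, *Proc. Amer. Math. Soc.*, **144** (2016), 2787–2797.

[6] Wang, D., Yu, Y. & Rinaldo, A., Univariate mean change point detection: penalization, CUSUM and optimality, *Electron. J. Statist.*, **14** (2020), 1917–1961.

[7] Wu, W. B., Gaussian quadratic calibration for Euclidean MOSUM under strong cross-sectional dependence, arXiv:2612.02796 (2026).

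[8] Yau, C. Y. & Zhao, Z., Inference for multiple change points in time series via likelihood ratio scan statistics, *J. Roy. Statist. Soc., Ser. B*, **78** (2016), 895–916.

[9] Yin, Y. Q., Detection of the number, locations and magnitudes of jumps, *Comm. Statist. Stochastic Models*, **4** (1988), 445–455.
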